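\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ena}{\mathcal E_{\mathrm{na}}}
\newcommand{\Eall}{\mathcal E_{\mathrm{all}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} -- \emph{#2.} }

\title[Decompounding with signal-dependent noise]{Decompounding with signal-dependent noise and the stochastic geyser problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A compound Poisson process, or more generally a random walk, is observed with an unknown noise that may depend on the process itself. Recovering the step law is then the stochastic geyser problem, which Hal\'asz and Major showed to be unsolvable in general, even for bounded noise. We prove that it becomes solvable for every step law, with no moment condition, when the noise does not depend on future steps. We also find the exact condition on the noise: for tails of type $e^{-\omega(x)}$, reconstruction is always possible if and only if $\int^\infty\omega(x)x^{-2}dx=\infty$.

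We then determine the statistical cost. From $J$ channels observed at $n\ge\log J$ dates, the minimax squared risk for a compactly supported jump density of Sobolev regularity $\beta$ is of order $(\log\log Jn)^{-2\beta}$. A Mellin estimator attains this rate under arbitrary dependence. The rate cannot be improved even if the noise is non-anticipating and has a known uniform law on a fixed, arbitrarily short interval.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classifications:} 62G07, 62C20, 62M05, 60G50.

\tableofcontents

\section{Introduction}

\subsection{Motivation}
This article connects two problems on the reconstruction of a law from partial sums.

\subsubsection*{Decompounding with unknown noise}
Decompounding is the estimation of the jump density $f$ of a discretely observed compound Poisson process \cite{BG,Coca,DK}. Garnier \cite{Gar} introduced the noisy version with several channels,
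\begin{equation}\label{eq:model}
Z_t^j=Y_t^j+\varepsilon_t^j,\qquad Y_t^j=\sum_{k=1}^{N_t^j}X_k^j,\qquad t=1,\dots,n,\quad j=1,\dots,J.
\end{equation}
The $N^j$ are independent Poisson processes of intensity $\lambda$, the jumps $X_k^j$ are i.i.d.\ with density $f$ and independent of the $N^j$, and the sampling step is the unit of time. The model describes the experiment of Robert et al.\ \cite{Rob}, where $Y^j$ is the logarithm of the fitness of a bacterial lineage and $f$ describes the effects of mutations.

In \cite{Gar} the noise is i.i.d.\ and independent of the signal. Its characteristic function then factors out and cancels in a ratio taken at two dates. The resulting rates are polynomial in $J$ for ordinary smooth noise and logarithmic for Gaussian noise. Independence is also the basis of the identification theorem of Gassiat, Le Corff and Leh\'ericy \cite{GLL} for translation hidden Markov models. The high-frequency literature allows the law of the noise to depend on the signal, but removes the noise by averaging, which requires it to be conditionally centred \cite{JPV,Bull}.

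For a living cell these hypotheses are hard to justify. The gap between measured growth rate and fitness can be inherited, and it can react to mutations. One property is much safer: this gap does not depend on mutations that have not yet occurred. We call such a noise \emph{non-anticipating}, and we ask what can be learned from this property alone.

\subsubsection*{The stochastic geyser problem}
Let $Y$ be a random walk with unknown step law $F$. R\'enyi's stochastic geyser problem asks whether a single trajectory $(Y_t+\varepsilon_t)_{t\ge1}$ determines $F$ when only the size of the errors is controlled; see \cite{CR}. B\'artfai \cite{Bar} proved that it does if $F$ has an exponential moment and $\varepsilon_t=o(\log t)$. Neither hypothesis can be removed. The Koml\'os--Major--Tusn\'ady approximation \cite{KMT} defeats reconstruction with errors of order $\log t$. Hal\'asz and Major \cite{HM} showed that, for unrestricted $F$, bounded errors already defeat it.

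These negative results leave the errors free to depend on the entire trajectory. The errors that motivate the problem, such as rounding and imprecise recording, are non-anticipating.

\subsection{Main results and organisation of the article}
In Section~\ref{S:na} we solve the geyser problem for non-anticipating noise. Suppose that the time averages of $e^{\omega(|\varepsilon_t|)}$ stay bounded, where $\omega$ is a regular weight. Theorem~\ref{T:geyser} states that every step law can be reconstructed from one trajectory if and only if
\[
\int_1^\infty\frac{\omega(x)}{x^2}\,dx=\infty .
\]
The positive part covers bounded noise and all stationary noises with an exponential moment. It needs no centring, no mixing, no condition on characteristic functions and no hypothesis on $F$. Theorem~\ref{T:heavy} gives a rate for jump densities with a fractional moment. This includes the Gaussian mixture, Gamma and Cauchy examples of \cite{Gar}.

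In Section~\ref{S:mult} we consider bounded deleterious effects. Theorem~\ref{T:minimax} identifies the minimax rate over a Sobolev ball:
\[
\inf_{\hat f}\ \sup_{f,\,\varepsilon}\ \E\|\hat f-f\|_2^2\ \asymp\ (\log\log Jn)^{-2\beta}.
\]
The data carry about $\log\log Jn$ moments of $f$, and in the worst case nothing more. Estimating moments, as Robert et al.\ did, is thus rate-optimal in this model. The rates of \cite{Gar} are out of reach without independence, even if the marginal law of the noise is known.

Both parts rest on the filter, that is, the conditional law of $Y_t-Z_t$ given the observed past. Suppose that two step laws explain the same observations. We show by induction on $k$ that the difference of the $k$-th cumulants of their filters is nearly a martingale with bounded moments, and hence nearly constant. This forces the two laws to agree. The lower bound reverses the argument. We store the difference between two jump densities in the filter and pass it along a chain of autoregressions. Each link uses one vanishing moment and squares the time during which the difference stays hidden.

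To our knowledge, neither the non-anticipating geyser problem nor the minimax rate under signal-dependent noise had been settled. The proofs are in Section~\ref{S:proofs}. The classical results that we use are stated in Appendix~\ref{S:app}.

\section{Decompounding with non-anticipating noise}\label{S:na}

\subsection{Notation}
For a finite measure or an integrable function $\mu$, we write $\varphi_\mu(u)=\int e^{iux}\mu(dx)$. We set $\|\psi\|_{BL}=\max(\|\psi\|_\infty,\operatorname{Lip}\psi)$ and
\[
d(F,G)=\sup\Big\{\Big|\int\psi\,d(F-G)\Big|:\ \psi\text{ real},\ \|\psi\|_{BL}\le1\Big\}.
\]
This distance metrizes weak convergence. Norms of functions are written $\|\cdot\|_p$, and norms of random variables $\|\cdot\|_{L^p}$. The Sobolev ball $\mathcal S(\beta,L)$, $\beta>0$, is the set of densities with $\int(1+u^2)^\beta|\varphi_f(u)|^2du\le L$.

A \emph{weight} is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ such that $s\mapsto\omega(e^s)$ is convex and $\omega(x)/\log x\to\infty$. Examples are $cx^a$ for $0<a\le1$, and $x/\log^bx$ for $b>0$, extended by a constant on $[0,e^b]$.

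\subsection{Statistical setting}
One channel suffices in this section. Let $Y$ be a random walk with step law $F$, let $Z_t=Y_t+\varepsilon_t$, and put $Y_0=Z_0=0$. We use two assumptions.
\begin{itemize}
\item[$(H_1)$] For each $t\ge0$, the step $Y_{t+1}-Y_t$ is independent of $\mathcal G_t=\sigma(Y_s,Z_s:s\le t)$.
\item[$(H_2)$] $\sup_n n^{-1}\sum_{t=1}^ne^{\omega(|\varepsilon_t|)}<\infty$ almost surely.
\end{itemize}
Assumption $(H_1)$ defines a non-anticipating noise. It lets $\varepsilon_t$ depend in any way on $Y_1,\dots,Y_t$, on earlier errors and on external randomness. By the ergodic theorem, $(H_2)$ holds for any stationary noise with $\E e^{\omega(|\varepsilon_1|)}<\infty$.

\begin{theorem}\label{T:geyser}
Let $\omega$ be a weight.
\begin{enumerate}
\item If $\int_1^\infty\omega(x)x^{-2}dx=\infty$, there is a measurable map $\mathcal T$, depending only on $\omega$, such that $\mathcal T(Z_1,Z_2,\dots)=F$ almost surely, for every law $F$ on $\R$ and every noise satisfying $(H_1)$ and $(H_2)$.
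\item If the integral is finite, there are two distinct smooth step densities, and for each a noise satisfying $(H_1)$ and $(H_2)$, that give the same law to $(Z_t)_{t\ge1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In model \eqref{eq:model} the step law $F_f$ has characteristic function $e^{\lambda(\varphi_f-1)}$, so part (1) recovers both $\lambda$ and $f$. The weight $x/\log x$ gives one map $\mathcal T$ that works for all bounded noises and all stationary noises with an exponential moment, whatever their scale. By \cite{HM}, part (1) is false without $(H_1)$.
\end{remark}

\subsubsection*{Construction of the estimator}
We combine pairwise tests, following Le Cam \cite{LC} and Birg\'e \cite{Bir}. First round each $Z_t$ to the nearest integer. This preserves $(H_1)$ and $(H_2)$, so we assume from now on that $Z=(Z_1,\dots,Z_n)\in\Z^n$. Consider the event
\[
\Omega_M=\Big\{\frac1n\sum_{t=1}^ne^{\omega(|Z_t-Y_t|)}\le M\Big\}.
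\]
In the \emph{bounded version} of the construction we use $\Omega_M=\{\max_{t\le n}|Z_t-Y_t|\le M\}$ instead.

Let $\mathcal N_n$ be the set of averages of $\lceil n^{1/4}\rceil$ Dirac masses at points of $n^{-1}\Z\cap[-n,n]$. A \emph{candidate} is a triple $(G,\eta,M)$ with $G\in\mathcal N_n$, $\eta\in\{1/n,2/n,\dots,2\}$ and $M\in\{1,\dots,n\}$. There are $\exp(O(n^{1/4}\log n))$ candidates. To each we attach the set $\mathcal C(G,\eta,M)$ of functions
\[
p(z)=P(\{Z=z\}\cap\Omega_M),\qquad z\in\Z^n,
\]
where $P$ runs over the laws of $(Y,Z)$ on $\R^n\times\Z^n$ such that
\[
d\big(\mathcal L(Y_{t+1}-Y_t\mid\mathcal G_t),G\big)\le\eta\quad\text{a.s., for }0\le t<n .
\]
This set is convex, because conditional laws under a mixture are mixtures of conditional laws.

Two distinct candidates are \emph{separated} if $\sum_z\min(p(z),q(z))\le e^{-\sqrt n}$ for all $p$ and $q$ in their respective sets. For each separated pair, Lemma~\ref{L:test} gives a test that eliminates one of the two. Under any element of a candidate's set, the mass of the event that this test eliminates it is at most $2e^{-\sqrt n}$.

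A \emph{survivor} is a candidate that no test eliminates. For each $M$, let $(\hat F_n^M,\hat\eta_n^M,M)$ be a survivor with third entry $M$ and smallest second entry, ties being broken by a fixed rule. If there is none, put $\hat F_n^M=\delta_0$ and $\hat\eta_n^M=\infty$. The map of Theorem~\ref{T:geyser} is
\[
\mathcal T(Z)=\lim_{n\to\infty}\hat F_n^M,\qquad M\text{ the least integer such that }\hat\eta_n^M\to0,
\]
with the value $\delta_0$ where this is undefined.

\subsection{Comparison of two explanations}\label{s:comp}
A law $S$ on $\Z^n$ is \emph{$(\eta,M)$-compatible} with $F$ if there is a random vector $(Y,Z)$ such that $Z\sim S$, the event $\Omega_M$ holds almost surely, and
\[
\frac1n\sum_{t=0}^{n-1}\E\,d\big(\mathcal L(Y_{t+1}-Y_t\mid\mathcal G_t),F\big)\le\eta .
\]
Suppose that $S$ is $(\eta,M)$-compatible with both $F$ and $G$. Let $\pi_t$ and $\pi'_t$ be the conditional laws of $Y_t-Z_t$ given $(Z_s)_{s\le t}$ in the two corresponding models. Both are functions of $Z$, so they are defined on the same space $(\Z^n,S)$. On this space write $\av{U}=n^{-1}\sum_{t=0}^{n-1}\E U_t$, and put
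\[
\nu_t=\pi_t*\pi'_t,\qquad\Theta_t=\pi'_{t+1}*\pi_t-\pi_{t+1}*\pi'_t,\qquad a_{k,t}=\int y^k\,\Theta_t(dy),\qquad A_k=\sum_{i=1}^k\av{|a_i|}.
\]
Note that $a_{0,t}=0$ and $A_0=0$.

\begin{proposition}\label{P:key}
Let $1/n\le\eta\le1$. For all $u\in\R$,
\begin{equation}\label{eq:fourier}
\av{|\varphi_\nu(u)|}\,|\varphi_G(u)-\varphi_F(u)|\le\av{|\varphi_\Theta(u)|}+4(1+|u|)\eta .
\end{equation}
For all integers $k\ge1$ and all $b\ge1$,
\begin{equation}\label{eq:rec}
A_k\le C_k\Big(b^k\big(A_{k-1}+\eta^{1/2}\big)+b^{-1/2}+F(|x|>b/8)^{1/2}\Big)^{1/8},
\end{equation}
where $C_k$ depends only on $k$, $M$ and $\omega$. In the bounded version, $C_k\le e^{Ck^2}$ with $C=C(M)$.
\end{proposition}

\subsection{Speed of convergence}
We return to model \eqref{eq:model}, with $\lambda>0$ known. For $\rho>0$ we define two classes of noises.
\begin{itemize}
\item $\Ena(\rho)$: the pairs $(Y^j,\varepsilon^j)$ are independent, each satisfies $(H_1)$, and $|\varepsilon_t^j|\le\rho$.
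\item $\Eall(\rho)$: the only condition is $\E\exp((\varepsilon_t^j/\rho)^2)\le e$ for all $t$ and $j$.
\end{itemize}
Thus $\Ena(\rho)\subset\Eall(\rho)$. The minimax risk over a class of densities $\mathcal F$ is
\[
\mathcal R_{J,n}(\mathcal F,\mathcal E)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{\varepsilon\in\mathcal E}\ \E\|\hat f-f\|_2^2 .
\]
Below, $L_0(\beta)\ge1$ is a constant that depends only on $\beta$.

\begin{theorem}\label{T:heavy}
Let $\beta,\rho>0$, $0<a\le1$, $L\ge L_0(\beta)$ and $\mathcal F_a=\{f\in\mathcal S(\beta,L):\int|x|^af\le L\}$. There are $c,C>0$ such that, for all $J\ge1$ and all large $n$,
\[
c\,(\log\log Jn)^{-2\beta}\le\mathcal R_{J,n}(\mathcal F_a,\Ena(\rho))\le C\Big(\frac{(\log\log\log n)^2}{\log\log n}\Big)^{2\beta}.
\]
In particular, the risk is $(\log\log n)^{-2\beta+o(1)}$ when $J$ is at most polynomial in $n$.
\end{theorem}

\section{Multiplicative decompounding}\label{S:mult}

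\subsection{The Mellin estimator}
Let $\mathcal F_c$ be the set of $f\in\mathcal S(\beta,L)$ supported in $[-1,0]$. The fitness $e^{Y_t}$ is then a product of factors in $[1/e,1]$, with density $\tilde f(y)=f(\log y)/y$. We use the Mellin transform of $\tilde f$ at the integers,
\[
\mathcal M_s=\int_0^1y^s\tilde f(y)\,dy,\qquad\text{for which}\quad\E e^{sY_t}=e^{\lambda t(\mathcal M_s-1)},\qquad s=0,1,2,\dots
\]
These moments are the basis of the method of \cite{Rob}. We estimate them on windows of logarithmic length, the scale of B\'artfai's theorem.

Put $T=Jn$, $k=\lfloor\min(\frac12,\frac1{4\lambda})\log T\rfloor$ and $I=\lfloor n/k\rfloor$. If $n\ge\log J$, then $\log T\le2n$ and so $I\ge1$. Let $\widehat{\mathcal M}_s$ be the point of $[0,1]$ closest to
\[
1+\frac1{\lambda k}\log\Big(\frac1{JI}\sum_{j=1}^J\sum_{i=1}^I\exp\big(s(Z^j_{ik}-Z^j_{(i-1)k})\big)\Big).
\]
Let $m=\lfloor\frac18\log\log T\rfloor$, and let $\hat P$ be the polynomial of degree at most $m$ with $\int_0^1y^s\hat P(y)dy=\widehat{\mathcal M}_s$ for $0\le s\le m$. The estimator is
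\begin{equation}\label{eq:mellin}
\hat f(x)=e^x\hat P(e^x)\,\one_{[-1,0]}(x).
\end{equation}
It does not use $\beta$, $L$ or $\rho$.

\subsection{Risk bounds}

\begin{theorem}\label{T:minimax}
Let $\beta,\rho>0$ and $L\ge L_0(\beta)$. There are $c,C>0$ such that, when $n\ge\log J$ and $Jn$ is large,
\[
\frac c{(\log\log Jn)^{2\beta}}\le\mathcal R_{J,n}(\mathcal F_c,\Ena(\rho))\le\mathcal R_{J,n}(\mathcal F_c,\Eall(\rho))\le\frac C{(\log\log Jn)^{2\beta}} .
\]
The estimator \eqref{eq:mellin} attains the upper bound. The lower bound does not need $n\ge\log J$. It remains true if every $\varepsilon_t^j$ is known to be uniform on $[-\rho_0,\rho_0]$, where $\rho_0$ is the largest power of $2$ not exceeding $\min(\rho,2^{-8})$.
\end{theorem}

\begin{remark}
For bounded jumps, non-anticipation therefore does not change the rate. For unrestricted step laws, it decides whether reconstruction is possible at all.
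\end{remark}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Proposition~\ref{P:key}}
Let $\E_t$ denote conditional expectation given $(Z_s)_{s\le t}$, and let $\xi_t=Z_{t+1}-Z_t$. The constant $C_k$ may change from line to line.

Since $\Omega_M$ holds in both models, the absolute moments of $\pi_t,\pi'_t,\pi_{t+1},\pi'_{t+1}$ have bounded averages. By Jensen's and H\"older's inequalities, so does any fixed polynomial in these moments. We use this without further mention.

\step{1}{A bilinear identity}
Let $\psi$ be a bounded Lipschitz function, possibly depending on $(Z_s)_{s\le t}$. In the first model,
\[
\E_t\int\psi(\xi_t+y)\,\pi_{t+1}(dy)=\E_t\,\psi\big((Y_t-Z_t)+(Y_{t+1}-Y_t)\big).
\]
Conditioning first on $\mathcal G_t$, we see that this differs from $\int\psi\,d(\pi_t*F)$ by at most
\[
\|\psi\|_{BL}\,\E_t\,d\big(\mathcal L(Y_{t+1}-Y_t\mid\mathcal G_t),F\big).
\]
Apply this to $\int\psi(\cdot+y)\pi'_t(dy)$. Apply its analogue in the second model to $\int\psi(\cdot+y)\pi_t(dy)$, and subtract. We obtain
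\begin{equation}\label{eq:bil}
\Big|\E_t\int\psi(\xi_t+y)\,\Theta_t(dy)-\int\psi\,d\big(\nu_t*(G-F)\big)\Big|\le e_t\|\psi\|_{BL},\qquad\av e\le2\eta .
\end{equation}
The choices $\psi(x)=\cos ux$ and $\psi(x)=\sin ux$ give \eqref{eq:fourier}.

\step{2}{A truncated power}
Let $\sigma$ be the expression raised to the power $1/8$ in \eqref{eq:rec}. Then $\sigma\ge n^{-1/2}$. Since $A_k\le C_k$, we may assume $\sigma\le1$.

Take a smooth $\kappa$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $\|\kappa^{(i)}\|_\infty\le(Ck)^i$ for $i\le k+1$. Set
\[
\psi(x)=x^k\kappa(x/b),\qquad\Psi(y)=\int\psi(x+y)\,(G-F)(dx).
\]
Then $\|\psi^{(i)}\|_\infty\le C_kb^{k-i}$ for $0\le i\le k+1$. In particular $\|\Psi^{(k+1)}\|_\infty\le C_k/b$. We claim that
\begin{equation}\label{eq:flat}
|\Psi(y)-\Psi(0)|\le C_k\,\sigma\,(1+|y|)^{k+1},\qquad y\in\R .
\end{equation}
Fix $1\le i\le k$ and expand $\psi^{(i)}(\xi_t+y)$ in $y$ to order $k-i$. Only $a_{0,t},\dots,a_{k-1,t}$ appear after integration against $\Theta_t$, so
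\[
\av{\Big|\int\psi^{(i)}(\xi+y)\,\Theta(dy)\Big|}\le C_k\big(b^kA_{k-1}+b^{-1}\big).
\]
By \eqref{eq:bil}, $|\int\Psi^{(i)}d\bar\nu|\le C_k\sigma$, where $\bar\nu=\av\nu$ is a probability measure. Expanding $\Psi^{(i)}$ at $0$ gives
\[
\Big|\Psi^{(i)}(0)+\sum_{j=1}^{k-i}\frac{\Psi^{(i+j)}(0)}{j!}\int y^j\,\bar\nu(dy)\Big|\le C_k\sigma .
\]
This system is triangular. Solving it from $i=k$ down to $i=1$ yields $|\Psi^{(i)}(0)|\le C_k\sigma$, and \eqref{eq:flat} follows.

\step{3}{The conditional mean of $a_k$ is nearly constant}
Expand $\psi(\xi_t+y)$ in $y$ to order $k-1$. The remainder equals $y^k$ when $|\xi_t|+|y|\le b$, and its modulus is always at most $C_k|y|^k$. Hence it differs from $y^k$ by at most
\[
C_k\big(|y|^k\one_{|\xi_t|>b/2}+|y|^{k+1}/b\big).
\]
In the first model, $|\xi_t|\le|Y_{t+1}-Y_t|+|Z_t-Y_t|+|Z_{t+1}-Y_{t+1}|$. Compatibility and Markov's inequality give
\[
\av{\one_{|\xi|>b/2}}\le F(|x|>b/8)+8\eta+C/b .
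\]
By the Cauchy--Schwarz inequality, $\av{|\int\psi(\xi+y)\Theta(dy)-a_k|}\le C_k\sigma$. Combining this with \eqref{eq:bil} and \eqref{eq:flat}, we get
\begin{equation}\label{eq:drift}
\av{|\E_ta_{k,t}-\Psi(0)|}\le C_k\sigma .
\end{equation}

\step{4}{An approximate martingale}
Let $D_t$ be the $k$-th cumulant of $\pi'_t$ minus that of $\pi_t$, and let $\Delta_t=D_{t+1}-D_t$. Cumulants add under convolution. Therefore $\Delta_t$ is the difference between the $k$-th cumulants of $\pi'_{t+1}*\pi_t$ and $\pi_{t+1}*\pi'_t$.

The $k$-th cumulant is the $k$-th moment plus a polynomial in the lower moments. Hence $\Delta_t=a_{k,t}+\sum_{i<k}a_{i,t}Q_{i,t}$, where the $Q_{i,t}$ are polynomials in the moments of the four filters. Since $\av{|a_iQ_i|}^2\le\av{|a_i|}\av{|a_i|Q_i^2}$, we have
\begin{equation}\label{eq:cum}
\av{|\Delta-a_k|}\le C_k\sigma^{1/2}.
\end{equation}

Next, $D_0=0$ and $\E D_n^4\le C_kn$, so $\E D_n^2\le C_k\sqrt n$. Thus $|\av\Delta|=|\E D_n|/n\le C_k\sigma$. Together with \eqref{eq:drift} and \eqref{eq:cum}, this gives first $|\Psi(0)|\le C_k\sigma^{1/2}$, and then $\av{|\E_t\Delta_t|}\le C_k\sigma^{1/2}$. Summing the identity $\Delta_t^2=D_{t+1}^2-D_t^2-2D_t\Delta_t$, we find
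\[
\av{\Delta^2}\le\frac{\E D_n^2}n+2\av{|\E_t\Delta_t|}^{1/2}\av{D_t^2\,|\E_t\Delta_t|}^{1/2}\le C_k\sigma^{1/4}.
\]
By \eqref{eq:cum}, $\av{|a_k|}\le C_k\sigma^{1/8}$. Since $A_{k-1}\le\sigma$, this proves \eqref{eq:rec}.

In the bounded version, the measures $\nu_t$ and $\Theta_t$ are supported in $[-2M,2M]$. The constants in the derivative bounds for $\psi$, and the sum of the absolute coefficients of the cumulant polynomial, are at most $(Ck)^{Ck}$. The triangular system costs a factor $C^k$. Hence $C_k\le e^{Ck^2}$. \qed

\subsection{Proof of Theorem~\ref{T:geyser}}\label{s:pfgeyser}

\step{1}{Correct candidates survive}
Call $(G,\eta,M)$ \emph{correct} if $d(G,F)\le\eta$ and $\Omega_M$ occurs. If $d(G,F)\le\eta$, the true law of $(Y,Z)$ defines an element of $\mathcal C(G,\eta,M)$, by $(H_1)$. A union bound over the tests shows that, for large $n$, all correct candidates survive with probability at least $1-e^{-\sqrt n/2}$.

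Put $\eta_n(F)=d(F,\mathcal N_n)+1/n$. Clip $F$ at $\pm\lceil n^{1/8}\rceil$, replace it by $\lceil n^{1/4}\rceil$ equally spaced quantiles, and round these to the grid. This shows that
\begin{equation}\label{eq:net}
\eta_n(F)\le2F(|x|>n^{1/8})+Cn^{-1/8}\longrightarrow0 .
\end{equation}
On $\Omega_M$, with $M\le n$, there is a correct candidate $(G,\eta,M)$ with $\eta\le\eta_n(F)$.

\step{2}{Two survivors explain a common law}
Let $(G,\eta,M)$ and $(G',\eta',M')$ be distinct survivors. They are not separated. So there are $p$ and $q$ in their sets, coming from laws $P$ and $Q$, with $\alpha=\sum_z\sqrt{p(z)q(z)}>e^{-\sqrt n}$.

Let $S=\sqrt{pq}/\alpha$, and define
\[
d\tilde P=\one_{\Omega_M}\frac{S(Z)}{p(Z)}\,dP,\qquad d\tilde Q=\one_{\Omega_{M'}}\frac{S(Z)}{q(Z)}\,dQ .
\]
These are probability measures, and $Z\sim S$ under both. Their relative entropies satisfy
\[
\mathrm{KL}(\tilde P\|P)+\mathrm{KL}(\tilde Q\|Q)=-2\log\alpha\le2\sqrt n .
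\]
Apply the chain rule in the order $Y_1,Z_1,Y_2,Z_2,\dots$, and then the inequalities of Pinsker and Jensen. The conditional laws of $Y_{t+1}-Y_t$ given $\mathcal G_t$ under $\tilde P$ and under $P$ are at $d$-distance at most $2n^{-1/4}$, on average over $t$ and $\tilde P$. The same holds for $\tilde Q$ and $Q$. Hence $S$ is $(\eta+2n^{-1/4},M)$-compatible with $G$, and $(\eta'+2n^{-1/4},M')$-compatible with $G'$.

\step{3}{Passage to the limit}
Assume that the integral diverges, and fix $F$ and $M$. Suppose that, along a sequence $n\to\infty$, some law $S_n$ is $(\eta_n,M)$-compatible with both $F$ and $G_n$, where $1/n\le\eta_n\to0$. We show that $G_n\to F$ weakly.

In \eqref{eq:rec}, let $n\to\infty$ and then $b\to\infty$. By induction, $A_k\to0$ for every $k$.

Draw $t$ uniformly from $\{0,\dots,n-1\}$ and consider $(\pi_t,\pi'_t,\pi_{t+1},\pi'_{t+1})$. With probability $1-O(1/K)$, all four measures lie in the set $\{\pi:\int e^{\omega(|y|)}d\pi\le K\}$. This set is weakly compact, and every moment is continuous on it. So any subsequence has a further subsequence along which the quadruple converges in law, jointly with its moments.

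Let $\nu$ and $\Theta$ be built from the limit. By subadditivity, $e^{\omega(|y|)}$ is almost surely integrable for $\nu$ and $|\Theta|$. All moments of $\Theta$ vanish, so $\Theta=0$ by Lemma~\ref{L:qa}(1). The zeros of $\varphi_\nu$ are isolated: at an accumulation point $u_0$, all moments of the nonzero measure $e^{iu_0y}\nu(dy)$ would vanish. Thus $\E|\varphi_\nu(u)|>0$ for almost every $u$.

Now \eqref{eq:fourier} gives $\varphi_{G_n}\to\varphi_F$ almost everywhere along the subsequence. Integrating against Schwartz functions gives vague convergence to $F$. As $F$ is a probability measure, the convergence is weak.

\step{4}{Proof of part (1)}
Almost surely, there is an integer $M_0$ such that $\Omega_{M_0}$ occurs for all $n$. By Step~1 and the Borel--Cantelli lemma, for all large $n$ some correct candidate $(G_n,\eta_n,M_0)$ with $\eta_n\le\eta_n(F)$ survives. In particular $\hat\eta_n^{M_0}\to0$.

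Let $M$ be any integer with $\hat\eta_n^M\to0$. For large $n$, if $(\hat F_n^M,\hat\eta_n^M,M)$ is this correct candidate, then $d(\hat F_n^M,F)\le\eta_n(F)$. Otherwise Step~2 gives a law that is compatible with both $F$ and $\hat F_n^M$, with parameters
\[
2\eta_n(F)+\hat\eta_n^M+2n^{-1/4}\qquad\text{and}\qquad\max(M,M_0).
\]
Step~3 shows that $\hat F_n^M\to F$. Hence $\mathcal T(Z)=F$.

\step{5}{Proof of part (2)}
We use the classical device of characteristic functions that agree near the origin. Take $v$ from Lemma~\ref{L:qa}(2), and set
\[
g=|v|^2/\|v\|_2^2,\qquad f(x)=g(x)(1+\cos3x).
\]
Since $\varphi_g$ is supported in $[-1,1]$, the function $f$ is a density and $f*g=g*g$. Both $f$ and $g$ integrate $e^{\omega(|x|)}$.

For the walk with step density $f$, take $Z_t=Y_{t-1}$. The noise is i.i.d.\ and satisfies $(H_1)$ and $(H_2)$.

For the walk with step density $g$, apply Lemma~\ref{L:real} with $q_1=\delta_0$, $q_t(dx)=f(x)dx$ for $t\ge2$, and $\pi_t=g$ for $t\ge1$. Then $Z$ is again a walk with step density $f$, delayed by one date. The sequence $(Y_t-Z_t)_{t\ge1}$ is a homogeneous Markov chain with constant marginal $g$. It is therefore stationary, and $(H_2)$ holds. \qed

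\subsection{Proof of Theorem~\ref{T:heavy}}
The lower bound follows from Theorem~\ref{T:minimax}, since $\mathcal F_c\subset\mathcal F_a$.

For the upper bound, apply the bounded version of the estimator to the first channel, with $M=\lceil\rho+1\rceil$. Write $G=\hat F_n^M$ and $F=F_f$. We have $\int|x|^adF\le\lambda L$. By \eqref{eq:net} and Steps~1--2 of Section~\ref{s:pfgeyser}, with probability at least $1-e^{-\sqrt n/2}$ some law $S$ is $(\eta,M)$-compatible with both $F$ and $G$, where $\eta=Cn^{-a/8}$. (If the selected candidate is itself correct, take for $S$ the law of the rounded data.) We work on this event.

\step{1}{Iteration of \eqref{eq:rec}}
Put $B_k=A_k+\eta^{1/2}$. The choice $b=\max(1,B_{k-1}^{-1/(2k)})$, together with the trivial bound $A_k\le C_k$, gives $B_k\le e^{Ck^2}B_{k-1}^{a/(32k)}$. Therefore
\[
B_r\le e^{2Cr^2}\,\eta^{\frac12(a/(32r))^r}.
\]
Let $r=\lfloor\log\log n/(2\log\log\log n)\rfloor$. For large $n$ we have $(32r/a)^r\le\sqrt{\log n}$, and hence $B_r\le e^{-2r}$.

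\step{2}{Control of the characteristic function}
Let $m=c_1r/\log r$, with $c_1$ chosen below. For $|u|\le m$, Taylor's formula gives
\[
\av{|\varphi_\Theta(u)|}\le e^mA_r+\frac{2(2Mm)^{r+1}}{(r+1)!}\le Ce^{-r}.
\]
The function $\Phi=\av{|\varphi_\nu|^2}$ is the characteristic function of a law on $[-4M,4M]$. Since $\Phi\le\av{|\varphi_\nu|}$, inequality \eqref{eq:fourier} gives $\Phi\,|\varphi_G-\varphi_F|\le Ce^{-r}$ on $[-m,m]$.

Set $A=(\beta+1)(1+a)/a$. By Lemma~\ref{L:cartan}, $\Phi\ge e^{-C'm\log m}$ on $[-m,m]$, outside a set of measure at most $m^{-A}$. Taking $c_1=1/(2C')$, we obtain for large $n$
\[
\int_{-m}^m|\varphi_G-\varphi_F|\le3m^{-A}.
\]

\step{3}{Decompounding}
Choose $\hat f\in\mathcal F_a$ that minimizes $\int_{-m}^m|\varphi_G-\varphi_{F_{\hat f}}|$ up to $m^{-A}$. This choice is measurable because $G$ takes finitely many values. Then $\int_{-m}^m|\varphi_{F_{\hat f}}-\varphi_F|\le7m^{-A}$.

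Both characteristic functions are uniformly $a$-H\"older. Their difference is therefore at most $Cm^{-Aa/(1+a)}=Cm^{-\beta-1}$ on $[-m,m]$. As $|\varphi_F|\ge e^{-2\lambda}$, we get
\[
\big|e^{\lambda(\varphi_{\hat f}-\varphi_f)}-1\big|\le Cm^{-\beta-1}\quad\text{on }[-m,m].
\]
The exponent is continuous and vanishes at $0$, so it satisfies a bound of the same order. Parseval's identity and the Sobolev condition give $\|\hat f-f\|_2^2\le Cm^{-2\beta}$. Off the event considered, the loss is bounded by a constant. \qed

\subsection{Proof of the upper bound in Theorem~\ref{T:minimax}}
Let $\varepsilon^*=\max_{t,j}|\varepsilon_t^j|$. By Jensen's inequality, $\E(\varepsilon^*)^2\le\rho^2(1+\log T)$.

Let $\bar W_s$ be the empirical mean in the definition of $\widehat{\mathcal M}_s$, computed with $Y$ in place of $Z$. It is an average of $JI\ge T/(2k)$ i.i.d.\ variables with values in $[0,1]$. Their mean is
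\[
W_s=e^{\lambda k(\mathcal M_s-1)}\ge T^{-1/4}.
\]
The noise changes the logarithm of the empirical mean by at most $2s\varepsilon^*$. When $\lambda k\ge1$, it follows that
\[
|\widehat{\mathcal M}_s-\mathcal M_s|\le\frac{2s\varepsilon^*}{\lambda k}+2\Big|\frac{\bar W_s}{W_s}-1\Big| .
\]
Indeed, $|\log x|\le2|x-1|$ for $x\ge1/2$, and the left side never exceeds $1$. Hence
\[
\E|\widehat{\mathcal M}_s-\mathcal M_s|^2\le C\Big(\frac{s^2}{\log T}+\frac{\log T}{\sqrt T}\Big)\le\frac{C(1+s^2)}{\log T}.
\]

Let $P_m$ be the orthogonal projection of $\tilde f$ on polynomials of degree at most $m$ in $L^2(0,1)$. Expanding $\hat P-P_m$ in the Legendre basis and using Lemma~\ref{L:leg}, we get
\[
\E\|\hat P-P_m\|_2^2\le\frac{C(1+m^2)}{\log T}\sum_{j\le m}(2j+1)36^j\le\frac{C\,50^m}{\log T}\le\frac C{\sqrt{\log T}}.
\]
The function $\tilde f$ is obtained from the compactly supported $f$ by a smooth change of variable, so its $H^\beta(0,1)$ norm is bounded. Lemma~\ref{L:leg} gives $\|\tilde f-P_m\|_2\le Cm^{-\beta}$. Finally, $\|\hat f-f\|_2\le\|\hat P-\tilde f\|_{L^2(0,1)}$. \qed

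\subsection{Proof of the lower bound in Theorem~\ref{T:minimax}}
We write $\rho$ for $\rho_0$. Put $T=Jn$, $r=\lceil6\log\log T\rceil$ and $p=\lceil10\log T\rceil$. In Steps~2 and~3, the index $t$ counts jumps rather than dates.

\step{1}{The two densities}
Fix a smooth density $f_*$ that is positive exactly on $(-\frac78,-\frac18)$ and constant on $[-\frac{13}{16},-\frac3{16}]$. Near each endpoint of its support, take it proportional to $e^{-1/s}$, where $s$ is the distance to that endpoint. Choose $L_0(\beta)$ so that $f_*\in\mathcal S(\beta,L_0/4)$.

Let $f$ be the convolution of $f_*$ with the uniform density on $[-\rho,\rho]$. Then $f\in\mathcal S(\beta,L_0/4)$, and $f$ is constant on $[-\frac34,-\frac14]$. The score $f'/f$ is a conditional expectation of the score of $f_*$. Since $\int_0^\infty s^{-2p}e^{-1/s}ds=\Gamma(2p-1)$, we have
\begin{equation}\label{eq:score}
\|(f'/f)(\xi)\|_{L^p}\le Cp^2\qquad\text{for }\xi\sim f .
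\end{equation}

Divide $[-\rho/2,\rho/2]$ into $4r+2$ equal intervals. On the $i$-th interval put a rescaled copy $v_i$ of a fixed smooth bump of height $1$. Consider the vectors $\theta\in[-1,1]^{4r+2}$ for which $\sum\theta_iv_i$ is orthogonal to all polynomials of degree at most $2r$. They form a nonempty polytope defined by $2r+1$ equations. An extreme point therefore has at least $2r+1$ coordinates of modulus $1$. For such a point, set
\[
h_0=\alpha r^{-\beta}\sum_i\theta_iv_i,\qquad h=h_0(\cdot-x_+)-h_0(\cdot-x_-),\qquad g=f+h,
\]
where $x_+=-\frac12$ and $x_-=-\frac12-2\rho$.

We have $\|h\|_{H^j}\le C_j\alpha r^{j-\beta}$ for integers $j\ge0$, so $\|h\|_{H^\beta}\le C\alpha$ by interpolation. If the constant $\alpha$ is small enough, then
\begin{equation}\label{eq:sep}
f,g\in\mathcal F_c,\qquad\|f-g\|_2\ge c\,r^{-\beta}.
\end{equation}
For $1\le j\le2r$, let $h_j(y)=\int_{-\infty}^yh_{j-1}$. By the orthogonality conditions, $h_j$ is supported in $[-\rho/2,\rho/2]$. Moreover $\|h_j\|_\infty\le\alpha\rho^j/j!$.

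\step{2}{The filters}
The intervals $[x-\rho,x+\rho)$, for $x\in2\rho\Z\cap[-\frac78,-\frac18]$, tile the support of $f$. Let $q_1(x)$ be the mass that $f$ gives to the interval centred at $x$. Let $\xi_1\sim q_1$ and $\xi_2,\xi_3,\ldots\sim f$ be independent. These will be the jumps of the observed process under both hypotheses. Put
\[
\chi(y)=\frac{f(\xi_1+y)}{q_1(\xi_1)}\,\one_{[-\rho,\rho)}(y).
\]
There are constants $c_*,C_*>0$, independent of $T$, such that $\chi\le C_*$ everywhere and $\chi\ge c_*$ on $[-\rho/2,\rho/2]$. Because $f$ has a uniform convolution factor, $\E\chi$ is the uniform density on $[-\rho,\rho)$.

Let $\kappa$ be the convolution of $\one_{[-11/16,-5/16]}$ with $r+1$ centred uniform densities of half-width $1/(16(r+1))$. Then $\kappa$ is of class $C^r$, takes values in $[0,1]$, equals $1$ on $[-\frac58,-\frac38]$ and vanishes outside $[-\frac34,-\frac14]$. Also $\|\kappa^{(r)}\|_\infty\le(32r)^r$.

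Set $K=\sqrt p\,\max(1,\|(f'/f)(\xi_2)\|_{L^p})$, so that $K\le Cp^{5/2}$ by \eqref{eq:score}. Define
\[
\gamma_k=K^{-2}\,2^{-2^k}\quad(0\le k<r),\qquad\gamma_r=0 .
\]
For $t\ge1$ we define signed filters
\[
\pi_t=\chi+w_th_0+\sum_{k=0}^rc_{k,t}\,h_{r+k}.
\]
The initial values are $w_1=(\one_{\xi_1=x_+}-\one_{\xi_1=x_-})/q_1(\xi_1)$ and $c_{k,1}=0$. With $\xi=\xi_{t+1}$, the recursion is
\begin{align*}
w_{t+1}&=(1-\kappa(\xi))\,w_t+\frac{\pi_t(\xi-x_+)-\pi_t(\xi-x_-)}{f(\xi)},\\
c_{0,t+1}&=(1-\gamma_0)\,c_{0,t}+w_t\,\kappa^{(r)}(\xi),\\
c_{k,t+1}&=(1-\gamma_k)\,c_{k,t}+\gamma_{k-1}\,c_{k-1,t}\,\frac{f'(\xi)}{f(\xi)},\qquad1\le k\le r .
\end{align*}

We check condition \eqref{eq:inter} of Lemma~\ref{L:real}. For $t=0$, its left side is $f+h=g$. For $t\ge1$, its left side is
\begin{multline*}
f*\chi+w_t\,((1-\kappa)f)*h_0+\pi_t*h+w_t\,(\kappa^{(r)}f)*h_r\\
+\sum_{k=0}^r(1-\gamma_k)c_{k,t}\,f*h_{r+k}+\sum_{k=1}^r\gamma_{k-1}c_{k-1,t}\,f'*h_{r+k}.
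\end{multline*}
Since $f$ is constant on the support of $\kappa$, we have $(\kappa^{(r)}f)*h_r=(\kappa f)*h_0$. Also $f'*h_{r+k}=f*h_{r+k-1}$. The terms in $\gamma_k$ cancel, and the total is $\pi_t*f+\pi_t*h=\pi_t*g$, as required.

The variables $\kappa^{(r)}(\xi)$ and $(f'/f)(\xi)$ are centred. So is the last term of $w_{t+1}$, conditionally on the past. By induction $\E w_t=\E c_{k,t}=0$. Hence $\E\pi_t$ is the uniform density on $[-\rho,\rho)$ for every $t\ge1$.

\step{3}{The filters are almost nonnegative up to time $T^2$}
Let $\Sigma_t=\|\pi_t-\chi\|_\infty$ and
\[
\bar w=\max\Big(\|w_1\|_{L^\infty},\ \frac{2(C_*+1)}{f(-1/2)}\Big).
\]
Decrease $\alpha$ so that $2\alpha\bar w\le\min(1,c_*/e)$. We prove by induction that, for large $T$ and $t\le T^2$,
\begin{equation}\label{eq:ind}
\|w_t\|_{L^p}\le\bar w,\qquad\|\Sigma_t\|_{L^p}\le2\alpha\bar w .
\end{equation}

Assume that $\|w_s\|_{L^p}\le\bar w$ for all $s\le t$, and put $b_k=\max_{s\le t}\|c_{k,s}\|_{L^p}$. Each $c_{k,s}$ is a sum of martingale differences with weights $(1-\gamma_k)^i$. The squared weights sum to at most $\min(\gamma_k^{-1},T^2)$. Lemma~\ref{L:rio} gives
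\begin{align*}
b_0&\le\sqrt p\,\gamma_0^{-1/2}(32r)^r\bar w\le2K^2(32r)^r\bar w,\\
b_k&\le K\gamma_{k-1}\gamma_k^{-1/2}\,b_{k-1}=b_{k-1}\qquad(1\le k<r),\\
b_r&\le K\gamma_{r-1}T\,b_{r-1}\le b_{r-1}.
\end{align*}
The last inequality holds because $2^{2^{r-1}}\ge T$. Since $\sum_{j\ge r}\rho^j/j!\le2(e\rho/r)^r$, we obtain
\[
\|\Sigma_t\|_{L^p}\le\alpha\bar w\big(1+4K^2(32e\rho)^r\big)\le2\alpha\bar w .
\]
Here we used $32e\rho\le e^{-1}$ and $4K^2\le Cp^5\le e^r$.

If $|\xi_{t+1}+\frac12|\le\frac18$, then $\kappa(\xi_{t+1})=1$ and $|w_{t+1}|\le2(C_*+\Sigma_t)/f(-1/2)$. Otherwise the last term of $w_{t+1}$ vanishes, and $|w_{t+1}|\le|w_t|$. As $\xi_{t+1}$ is independent of the past, $\|w_{t+1}\|_{L^p}\le\bar w$. This proves \eqref{eq:ind}.

The function $\pi_t-\chi$ is supported in an interval of length $\rho$ on which $\chi\ge c_*$, and $\rho c_*\le1$. Therefore
\begin{equation}\label{eq:neg}
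\E\|\pi_t^-\|_1\le\rho\,\E(\Sigma_t-c_*)_+\le\rho c_*\,\E(\Sigma_t/c_*)^p\le e^{-p}\le T^{-10}.
\end{equation}

\step{4}{Conclusion}
Lemma~\ref{L:real} gives a walk with step density $g$ and a non-anticipating noise bounded by $\rho$. By \eqref{eq:neg}, the law of the first $T^2$ observed increments is within $2T^{-8}$ of that of $(\xi_t)_{t\le T^2}$, in total variation norm. Up to time $T^2$, each noise variable is within the same distance of the uniform law. The same lemma with $\pi_t=\chi$ gives a walk with step density $f$ for which both statements hold exactly.

Under either hypothesis, run an independent copy of this construction in each channel, driven by an independent Poisson clock of intensity $\lambda$. Before the first jump, let the noise be an independent uniform variable on $[-\rho,\rho]$. This produces model \eqref{eq:model} with a noise in $\Ena(\rho)$. A given channel has more than $T^2$ jumps with probability at most $T^{-8}$.

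Under $g$, each $\varepsilon_t^j$ is now within $O(T^{-8})$ of the uniform law. Make it exactly uniform by a maximal coupling that uses only $\varepsilon_t^j$ and fresh randomness. This preserves $(H_1)$, and changes the data with probability $O(T^{-7})$.

The laws of the full data under $f$ and $g$ are thus at total variation distance $O(T^{-7})$. For any estimator, $\|\hat f-f\|_2^2+\|\hat f-g\|_2^2\ge\frac12\|f-g\|_2^2$. Integrating against the minimum of the two laws shows that one of the two risks is at least $\frac18\|f-g\|_2^2$. With \eqref{eq:sep}, this proves the lower bound. \qed

\section{Conclusion and perspectives}
Independence between noise and signal is not needed to identify a jump law. It is enough that the noise ignores the future and has light tails, and Theorem~\ref{T:geyser} says exactly how light. Independence does matter for precision: without it, the optimal rate is a power of $\log\log Jn$.

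Three questions remain open. The bounds of Theorem~\ref{T:heavy} differ by a power of $\log\log\log n$, and its upper bound uses only one channel. We have no rate when both the jumps and the noise are unbounded. Finally, the estimator \eqref{eq:mellin} is explicit, but we do not know how to compute the estimator of Section~\ref{S:na} efficiently.

\appendix
\section{Useful lemmas}\label{S:app}

\subsection{From filters to noise}
The next lemma is a signed variant of the intertwining constructions of Rogers and Pitman \cite{RP} and Diaconis and Fill \cite{DF}.

\begin{lemma}\label{L:real}
Let $g$ be a density, and let $\xi_1,\xi_2,\dots$ be independent with laws $q_1,q_2,\dots$ Let $\pi_0=\delta_0$. For $t\ge1$, let $\pi_t(y)=\pi_t(\xi_1,\dots,\xi_t;y)$ be real and measurable, with $\E\|\pi_t\|_1<\infty$. Assume that for all $t\ge0$ and almost all arguments,
\begin{equation}\label{eq:inter}
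\int\pi_{t+1}(\xi_1,\dots,\xi_t,\xi;\,y-\xi)\,q_{t+1}(d\xi)=(\pi_t*g)(y).
\end{equation}
Then there is a pair $(Y,Z)$ satisfying $(H_1)$, where $Y$ is a walk with step density $g$, with the following property. For each $t\ge1$, the law of $(Z_1-Z_0,\dots,Z_t-Z_{t-1},Y_t-Z_t)$ differs from the signed measure
\[
\mu_t=q_1(d\xi_1)\cdots q_t(d\xi_t)\,\pi_t(y)\,dy
\]
by at most $2\sum_{s=1}^t\E\|\pi_s^-\|_1$ in total variation norm. If all $\pi_t$ vanish outside $[-\rho,\rho]$, then $|Z_t-Y_t|\le\rho$ for all $t$.
\end{lemma}

\begin{proof}
Given the past, with observed increments $\xi_1,\dots,\xi_t$, draw the next step of $Y$ from $g$ and put $y=Y_{t+1}-Z_t$. Then draw $\xi=Z_{t+1}-Z_t$ from the law proportional to
\[
\pi_{t+1}^+(\xi_1,\dots,\xi_t,\xi;\,y-\xi)\,q_{t+1}(d\xi).
\]
If this measure cannot be normalized, take $\xi=y$. Assumption $(H_1)$ and the bound on $|Z_t-Y_t|$ are clear.

This procedure defines a Markov kernel, which we apply to $\mu_t$. By \eqref{eq:inter}, adding the step produces the density $s_+-s_-$, where $s_\pm(y)=\int\pi_{t+1}^\pm(\dots,\xi;y-\xi)\,q_{t+1}(d\xi)$. Drawing $\xi$ sends the part $s_+$ to $\mu_{t+1}^+$. It sends the part $s_-$ to a measure of mass $\E\|\pi_{t+1}^-\|_1$. The image of $\mu_t$ is therefore within $2\E\|\pi_{t+1}^-\|_1$ of $\mu_{t+1}$. Markov kernels contract the total variation norm, so the result follows by induction.
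\end{proof}

\subsection{Classical results}

\begin{lemma}\label{L:test}
Let $\mathcal C$ and $\mathcal C'$ be convex sets of sub-probability mass functions on a countable set. Assume that $\sum_z\min(p(z),q(z))\le\delta$ for all $p\in\mathcal C$ and $q\in\mathcal C'$. Then there is a set $A$ such that $p(A)+q(A^c)\le2\delta$ for all such $p$ and $q$.
\end{lemma}

\begin{proof}
The expression $\sum_z\big(p\phi+q(1-\phi)\big)$ is affine in $(p,q)$. It is affine and continuous in $\phi$, on the set of $[0,1]$-valued functions, which is compact for the product topology. By the minimax theorem \cite{Fan}, some $\phi$ makes it at most $\delta$ for all $(p,q)$. Take $A=\{\phi>1/2\}$.
\end{proof}

\begin{lemma}[{\cite[Chapters IV and VI]{Koo}}]\label{L:qa}
Let $\omega$ be a weight.
\begin{enumerate}
\item If $\int_1^\infty\omega(x)x^{-2}dx=\infty$, then polynomials are dense, for the norm $\sup_x|\psi(x)|e^{-\omega(|x|)}$, among continuous functions with $\psi(x)e^{-\omega(|x|)}\to0$ at infinity. Hence a complex measure $\mu$ with $\int e^{\omega(|x|)}d|\mu|<\infty$ is zero if all its moments vanish.
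\item If the integral is finite, there is a nonzero entire function $v$ such that $|v(x)|\le Ce^{-\omega(|x|)}$ on $\R$ and $\varphi_v$ is supported in $[-1/2,1/2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Chapter I, Theorem 11]{Lev}}]\label{L:cartan}
Let $\Phi$ be entire with $\Phi(0)=1$, and let $m>0$ and $0<\theta\le1$. For $|z|\le m$, outside a family of discs whose radii sum to at most $4\theta m$,
\[
\log|\Phi(z)|\ge-\Big(2+\log\frac{3e}{2\theta}\Big)\log\max_{|\zeta|=2em}|\Phi(\zeta)| .
\]
\end{lemma}

\begin{lemma}[\cite{Rio}]\label{L:rio}
For martingale differences $d_i$ and $p\ge2$, we have $\|\sum_id_i\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2$.
\end{lemma}

\begin{lemma}\label{L:leg}
For $m\ge1$, a function $v\in H^\beta(0,1)$ is within $C_\beta m^{-\beta}\|v\|_{H^\beta}$, in $L^2(0,1)$, of a polynomial of degree at most $m$. The absolute values of the coefficients of the $j$-th orthonormal Legendre polynomial on $[0,1]$ sum to at most $\sqrt{2j+1}\,6^j$.
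\end{lemma}

\begin{proof}
The first assertion is in \cite{CQ}. For the second, the coefficients alternate in sign. Their absolute values therefore sum to $\sqrt{2j+1}$ times the value at $3$ of the standard Legendre polynomial. Laplace's integral bounds this value by $(3+\sqrt8)^j$.
\end{proof}

\end{document}
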